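# Noise-Resilient Leader-following Consensus over Finite Fields in Networks of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leader-following consensus of linear agents over $\mathbb F_p$ is studied under persistent noise. The graph is fixed and the leader is fault-free. Each follower sees only a relative measurement, corrupted by independent noise whose most likely value is zero. Its state and controller memory are also overwritten at independent rare times. If the agents are stabilizable and all followers are reachable from the leader, then spanning-tree weights and time-invariant finite-state controllers keep every follower equal to the leader with probability as close to one as desired, after a transient proportional to its depth. The memory and the tolerated fault rate do not depend on the network. Each follower uses one of fifteen nonlinear controllers, selected by its depth. Under symmetric noise, linear controllers do asymptotically no better than guessing as the depth grows.

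## I. Introduction

Finite fields give a natural model for agents with small memories and digital sensors [1], [2]. Xu and Hong [3] considered single-input agents of higher order that follow an autonomous leader over a directed acyclic graph. For a non-nilpotent system matrix, they showed that a common static gain can give consensus exactly when the agents are stabilizable and the followers have equal nonzero in-degrees. Later work treats delays [4], synchronization [5] and more general graphs [6], [7].

Resilience to noise has long been offered as a reason for using finite fields [1], [3], [7]. The consensus theorems of those papers, however, concern noise-free dynamics. When noise acts on every link at every step, a distant follower inherits the errors of all its predecessors. Real-valued strings of agents lose coherence in this way under local linear feedback [8]. Likewise, relays that process blocks of fixed length cannot exceed the zero-error capacity on an infinite line [9]. To our knowledge, it has remained open whether followers with bounded memory can stay with the leader in a noisy finite-field network of arbitrary depth.

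This paper shows that they can, under the same stabilizability and reachability conditions that are needed without noise. Let the measurement noise be independent, with zero more likely than any other value by a fixed margin. Let each follower also suffer an arbitrary fault with probability at most $\varepsilon$ per step, independently. For every $\delta>0$ we construct time-invariant finite-state controllers such that a follower at distance $\ell_i$ from the leader satisfies
$$\Pr\{x_i(t)\ne x_0(t)\}\le \delta+C\varepsilon\qquad\text{for all } t\ge C\ell_i ,$$
where $C$ is independent of the network. The controllers need no clock, initialization, absolute measurement or separate communication channel. The design uses a spanning tree and the depth of each follower, and its constants are very large. We also prove that linear controllers cannot have this property.

The proof reads the trajectory of each agent as one row of a one-dimensional cellular automaton, with depth in the role of the automaton's time. A similar view of layered networks appears in [10]. That a noisy one-dimensional automaton can keep a bit was discovered by Tsirelson [11] and, for a homogeneous rule, by Gács [12]. The method of hierarchical simulation used below comes from their work; see [13], [14] for recent local decoders.

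Neither of their automata has the form needed here. Tsirelson's rule varies with the site, which would give each agent an unbounded clock. Gács's rule maintains a hierarchy everywhere, whereas our agents can signal only by leaving the leader's trajectory and should be silent when nothing is wrong. We therefore construct and analyze an automaton that is the same at all sites and leaves uniform configurations unchanged. Its rule varies from step to step, and in that respect it is weaker than Gács's.

Section II collects preliminaries and Section III states the problem. Section IV contains the lemmas, the two theorems and an example. Section V concludes.

## II. Preliminaries

All intervals are intervals of integers. We use Hoeffding's inequality [15]: a sum of $k$ independent variables with values in $[-1,1]$ falls at least $a$ below its mean with probability at most $e^{-a^2/(2k)}$.

### A. Linear Systems over Finite Fields

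Let $A\in\mathbb F_p^{n\times n}$ and $B\in\mathbb F_p^{n\times m}$. The pair $(A,B)$ is *stabilizable* if $A$ is nilpotent modulo the controllable subspace.

Put $V=\operatorname{im}A^n$, and let $\Pi$ be the projection onto $V$ along $\ker A^n$. Then $\Pi$ commutes with $A$, and $A$ is invertible on $V$. The space $V$ is nonzero unless $A$ is nilpotent. If $(A,B)$ is stabilizable, then $V$ lies in the controllable subspace, so $(A|_V,\Pi B)$ is controllable.

An *orbit* is a sequence $\zeta:\mathbb Z\to V$ with $\zeta(t+1)=A\zeta(t)$. It is determined by its value at any one time, so there are $|V|$ orbits.

### B. Graph Theory

Graphs are directed and have vertices $0,\dots,N$. A weight $a_{ij}\in\mathbb F_p$ may be nonzero only if there is an edge from $j$ to $i$. The *depth* $\ell_i$ is the length of a shortest path from $0$ to $i$. Vertex $i$ is *reachable* if its depth is finite.

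### C. Sparse Configurations

A subset of $\mathbb Z$ is *$L$-sparse* if its points are at least $L$ apart. The *walls* of $c:\mathbb Z\to\mathbb F_2$ form the set $\partial c=\{s:c(s)\ne c(s-1)\}$.

A *configuration* is a tuple
$$z=(c,S,P,O_0,O_1,O_2,O_3),$$
where $c:\mathbb Z\to\mathbb F_2$ and the other six entries, called *tracks*, are subsets of $\mathbb Z$. Thus $z$ has a seven-bit symbol $z(s)$ at each *site* $s$. The pair $(c,S)$ is its *store*. Let $X_L$ be the set of configurations in which $\partial c$ and each track are $L$-sparse. The *blank* configuration $\langle b\rangle$ has $c\equiv b$ and empty tracks.

A map is *local of radius $r$* if it commutes with shifts, fixes both blank configurations, and its value at a site depends only on the sites within distance $r$.

The map $\nu_L$ acts on an arbitrary configuration as follows. From each track it deletes every point that is closer than $L$ to another point of that track. In $c$, it first turns all maximal runs of zeros shorter than $L$ into ones, and then all maximal runs of ones shorter than $L$ into zeros. This map takes values in $X_L$, fixes every member of $X_L$, and is local of radius $2L$.

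For an interval $I$, we write $I^{-r}$ for $I$ with $r$ sites removed from each end.

## III. Problem Statement

The leader $0$ and the followers $i=1,\dots,N$ obey
$$x_0(t+1)=Ax_0(t),\qquad x_i(t+1)=Ax_i(t)+Bu_i(t). \tag{1}$$
Follower $i$ measures only
$$y_i(t)=\sum_{j=0}^N a_{ij}\big(x_j(t)-x_i(t)\big)+v_i(t), \tag{2}$$
where $v_i(t)\in\mathbb F_p^n$ is noise. It uses a controller
$$\xi_i(t+1)=F_i(\xi_i(t),y_i(t)),\qquad u_i(t)=H_i(\xi_i(t),y_i(t)) \tag{3}$$
with finitely many states. The protocol of [3] is the case $u_i=Ky_i$ with $v_i=0$.

A *fault* of follower $i$ at time $t$ replaces $x_i(t+1)$ and $\xi_i(t+1)$ by arbitrary values. These may be chosen by an adversary who knows everything. The leader has no faults.

The disturbances are of *class $(\gamma,\varepsilon)$* if the following hold.

- The pairs consisting of $v_i(t)$ and the indicator of a fault at $(i,t)$ are independent over $(i,t)$.
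- $\Pr\{v_i(t)=0\}\ge\Pr\{v_i(t)=e\}+\gamma$ for every $e\ne0$.
- Each fault has probability at most $\varepsilon$.

The margin $\gamma>0$ may be arbitrarily small, so the measurements may be almost pure noise.

**Definition 3.1.** *Resilient consensus* is achievable on a family of graphs if, for all $\gamma,\delta>0$, there are $\varepsilon>0$ and $M$ with the following property. Each graph of the family admits weights and controllers (3), with at most $M$ states each, such that
$$\limsup_{t\to\infty}\Pr\{x_i(t)\ne x_0(t)\}\le\delta$$
for all followers, all initial states and all disturbances of class $(\gamma,\varepsilon)$.

The essential requirement is that $\varepsilon$ and $M$ serve the whole family, which may contain directed paths of every length.

## IV. Consensus Conditions

We first construct an automaton that preserves a blank configuration under noise. We then show how a follower can perform one step of it by watching its parent. Sites of the automaton will correspond to times, and steps to depths.

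### A. Lemmas on a Self-correcting Automaton

At *scale* $L\ge2$ there are fifteen *instructions*. Each changes only the entries mentioned.

- **Idle** does nothing.
- **Clear** empties $P,O_0,\dots,O_3$.
- **Load** (two kinds) replaces $P$ by $S$ or by $\partial c$.
- **Move** (two kinds) replaces $P$ by $P+1$ or $P-1$.
- **Test $\alpha$**, for $\alpha\in\{0,1\}^2$, deletes from $P$ the sites where the store has a symbol other than $\alpha$.
- **Drop $a$**, for $0\le a\le3$, adds to $O_a$ the points of $P$ at distance at least $L$ from $O_a$.
- **Write** replaces $z$ by $\nu_L(\hat c,O_3,\emptyset,\dots,\emptyset)$, with $\hat c$ defined next.

If no point of $O_0\cup O_1$ is closer than $L$ to $s$, then $\hat c(s)=c(s)$. Otherwise let $r$ be the leftmost such point and put
$$\hat c(s)=\mathbf 1\{r\in O_1\}+\big|O_2\cap(\min(r,s),\max(r,s)]\big|\pmod 2 .$$
So $O_0$ and $O_1$ supply sample values of the new $c$, and $O_2$ supplies its walls.

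Every instruction maps $X_L$ into itself and is local of radius $3L$.

A *run* of a program $g_1g_2\cdots$ is any sequence $z_0,z_1,\dots$ in $X_L$ with $z_0$ blank. Its *errors* are the points $(s,j)$ with $z_j(s)\ne(g_jz_{j-1})(s)$. Two points are *far* if their sites differ by more than $200L$ or their steps differ by at least $4$. A set with no far pair lies in a *burst* $J\times K$, where $J$ is an interval of diameter at most $200L$ and $K$ consists of four consecutive steps.

The aim is to simulate the same instructions at a larger scale, in a way that tolerates a burst. Put
$$d=210L,\qquad Q=210\cdot2^{177},\qquad L'=QL,\qquad R=8L'.$$
Call an interval *short* if its diameter is less than $d$. Define
$$h_{a,k}=2^{25a+k}d\le L'/4\qquad(0\le a\le6,\ 1\le k\le25).$$

We use a superimposed code, in the spirit of [16]. Let $z'\in X_{L'}$ have first entry $c'$ and tracks $W_1,\dots,W_6$, and put $W_0=\partial c'$. Its *codeword* is
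$$E(z')=\nu_L\Big(c',\ \bigcup_{a,k}(W_a+h_{a,k}),\ \emptyset,\dots,\emptyset\Big).$$

To decode an arbitrary store $(c,S)$, let $\tilde W_a$ be the set of $s$ for which at least 13 of the 25 sites $s+h_{a,k}$ lie in $S$. Let $\tilde c(s)$ be the majority of the eleven bits
$$c(s+kd)+\big|\tilde W_0\cap(s,s+kd]\big|\pmod2,\qquad 1\le k\le11. \tag{4}$$
Put $D(c,S)=\nu_{L'}(\tilde c,\tilde W_1,\dots,\tilde W_6)$. Applied to a configuration, $D$ reads only the store. The maps $E$ and $D$ are local of radii $L'$ and $3L'$.

**Lemma 4.1.** *If a store agrees with that of $E(z')$ outside five short intervals, then $D$ maps it to $z'$.*

**Proof:** Fix $(s,a)$. Say that a pair $(r,b)\ne(s,a)$ with $r\in W_b$ *hits* $k$ if
$$|s+h_{a,k}-r-h_{b,k'}|<L$$
for some $k'$. The hit is *exact* if this difference is zero. A hit requires $|s-r|<L'/2$, so at most seven pairs hit anything.

Suppose that one pair hits $k_1\ne k_2$. Then $h_{a,k_1}+h_{b,k_2'}-h_{a,k_2}-h_{b,k_1'}$ is a multiple of $d$ of absolute value below $2L$, so it is zero. A sum of two powers of two determines its summands, hence $h_{a,k_1}=h_{b,k_1'}$. It follows that $b=a$ and $|s-r|<L$, with $s=r$ if the hits are exact.

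If $s\in W_a$, sparsity excludes this. So at most seven of the sites $s+h_{a,k}$ are deleted by $\nu_L$, and at least 18 belong to the codeword. If $s\notin W_a$, each pair has at most one exact hit, so at most seven of these sites belong to the codeword.

Five short intervals change either count by at most five. Hence $\tilde W_a=W_a$ for all $a$. At most five of the bits (4) then differ from $c'(s)$, so $\tilde c=c'$. $\square$

Fix an instruction $g$ at scale $L'$. The map $G=EgD$ is local of radius $7L'$. For a store $f=(c,S)$, let $(c^*,S^*)$ be the store of $G(f)$, and put
$$Y_a(f)=\{s:c^*(s)=a\ne c(s)\}\ \ (a=0,1),\qquad Y_2(f)=\partial c^*,\qquad Y_3(f)=S^*.$$
Whether $s\in Y_a(f)$ depends only on the window $[s-R,s+R]$ of $f$. If that window is blank, then $s\notin Y_a(f)$.

We compute these sets by exhaustive matching. A *pattern* is the restriction to $[-R,R]$ of the store of a member of $X_L$. By sparsity there are at most $2(L+1)^{32Q+2}$ patterns.

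For each pattern $\pi$ and each $a$ with $0\in Y_a(\pi)$, choose a position $o$ at which $\pi$ has a wall or a point of $S$. The *pass* for $(\pi,a)$ is the following sequence of instructions.

1. Load $\partial c$ or $S$, according to the type of $o$.
2. Move $P$ by $-R-o$ in unit steps.
3. Test $\pi(-R),\dots,\pi(R)$ in turn, moving by $+1$ between tests.
4. Move $P$ by $-R$ in unit steps, and drop $a$.

The bit of $P$ that starts at $s+o$ is the *probe for $s$*. It scans the window of $s$ and ends at $s$. Its offset from $s$ is always at most $R$ and depends only on the step. In the absence of errors it survives exactly when the window equals $\pi$.

A *sweep* consists of all passes in a fixed order. Define the word
$$\sigma(g)=(\text{at least three idles}),\ \text{clear},\ \text{sweep},\ (\text{three idles}),\ \text{sweep},\ \text{write}.$$
Its *active part* extends from the clear to the write. Choose the initial idles so that all fifteen words have one length $U$ with $Q\le U\le L^{\kappa_1}$. The bound on the number of patterns allows $\kappa_1$ to be an absolute constant.

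**Lemma 4.2.** *Let $I$ be an interval, $f$ a store and $J\times K$ a burst, with $J$ possibly empty. Consider an execution of $\sigma(g)$, and suppose that:*

1. *at the start of the active part, the store agrees with $f$ on $I\setminus J$;*
2. *during the active part, all errors with site in $I$ lie in $J\times K$;*
3. *$G(\tilde f)=G(f)$ whenever $\tilde f$ agrees with $f$ outside $J$.*

*Then the final configuration agrees with $G(f)$ on $I^{-2R}$ outside five short intervals, one of which contains $J$. If $J$ is empty, there are no exceptions.*

**Proof:** Call $s\in I^{-R}$ *clean* if $s\notin J$ and no probe for $s$ ever occupies an error. Since $K$ has four steps, the other sites of $I^{-R}$ lie in $J$ and four translates of $J$. Say that $s$ is *offered to $a$* if $s\in P$ when some drop $a$ is executed. We claim that a clean $s$ is offered to $a$ exactly when $s\in Y_a(f)$.

Until the write, the store agrees with $f$ on $I\setminus J$. Moreover, by hypothesis 3, changing $f$ on $J$ does not change $Y_a(f)$ outside $J$.

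If $s$ is offered to $a$, its probe has survived all tests of a pattern $\pi$ with $0\in Y_a(\pi)$. This pattern, centered at $s$, agrees with $f$ outside $J$. Hence $s\in Y_a(f)$.

Conversely, one of the two sweeps avoids $K$. During that sweep the window of $s$ is a fixed pattern that agrees with $f$ outside $J$. If $s\in Y_a(f)$, the sweep contains a pass for this pattern and $a$, and that pass offers $s$. The claim is proved.

Now let $s\in I^{-2R}$ be more than $4L$ away from the five copies of $J$. All sites within $4L$ of $s$ are clean. Just before the write, therefore:

- within $4L$ of $s$, the track $O_a$ is contained in $Y_a(f)$;
- every point of $Y_a(f)$ within $3L$ of $s$ is closer than $L$ to a point of $O_a$.

The sets $Y_2(f)$ and $Y_3(f)$ are $L$-sparse, so they coincide with $O_2$ and $O_3$ within $3L$ of $s$.

Let $|r-s|\le2L$. If a point of $O_0\cup O_1$ is closer than $L$ to $r$, the write uses a true value and the true walls of $c^*$, so $\hat c(r)=c^*(r)$. Otherwise $r\notin Y_0(f)\cup Y_1(f)$, and $\hat c(r)=c(r)=c^*(r)$.

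Since $\nu_L$ has radius $2L$ and fixes $G(f)$, the final symbol at $s$ is that of $G(f)$. The five excluded intervals have diameter at most $208L<d$. $\square$

**Lemma 4.3.** *Let $z$ be a run of $\sigma(g_1)\sigma(g_2)\cdots$ at scale $L$, starting at $\langle b\rangle$. Then $z'_\tau=D(z_{\tau U})$ is a run of $g_1g_2\cdots$ at scale $L'$. Fix $s$ and put $I=[s-50L',s+50L']$.*

*(a) If $(s,\tau)$ is an error of $z'$, then $z$ has two far errors in $I\times((\tau-3)U,\tau U]$.*

*(b) Let $\tau=\lfloor j/U\rfloor$. Suppose that $z$ has no error in $I\times((\tau-1)U,j]$ and that $z'_\tau$ agrees with $\langle b\rangle$ within $20L'$ of $s$. Then $z_j$ agrees with $\langle b\rangle$ within $20L$ of $s$.*

**Proof:** Call the steps in $((\tau-1)U,\tau U]$ *period $\tau$*. If this period has no error in $I$, Lemma 4.2 with $J$ empty gives
$$z_{\tau U}=E(g_\tau z'_{\tau-1})\quad\text{on }I^{-2R}. \tag{5}$$
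The initial configuration is also a codeword.

(a) Suppose that the errors in the stated box lie in one burst $J\times K$. We show that $(s,\tau)$ is not an error of $z'$. There are three cases.

*Period $\tau$ contains none of these errors.* Apply $D$ to (5) and use Lemma 4.1.

*Period $\tau$ contains all of them.* Then $z_{(\tau-1)U}$ agrees on $I^{-2R}$ with a codeword $E(\bar z)$. By Lemma 4.1, the store of this codeword satisfies hypothesis 3 of Lemma 4.2. Hence $z_{\tau U}$ agrees with $E(g_\tau\bar z)$ on $I^{-4R}$ outside five short intervals, one containing $J$. Lemma 4.1 and locality give $z'_{\tau-1}=\bar z$ and $z'_\tau=g_\tau\bar z$ on $I^{-5R}$. This interval has radius $10L'$, which suffices.

*The errors meet both period $\tau-1$ and period $\tau$.* The previous argument applies to period $\tau-1$. So $z_{(\tau-1)U}$ agrees with a codeword $E(\bar z)$ on $I^{-4R}$ outside five short intervals, one containing $J$. The burst meets period $\tau$ only in its first three steps, which are idle. The same agreement therefore holds at the start of the active part, and that part has no error in $I$. Lemma 4.1, and Lemma 4.2 with $J$ empty, give $z'_{\tau-1}=\bar z$ and $z_{\tau U}=E(g_\tau\bar z)$ on $I^{-5R}$. Again $(s,\tau)$ is not an error.

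(b) By (5), or trivially if $\tau=0$, the configuration $z_{\tau U}$ agrees with a codeword $E(\bar z)$ within $34L'$ of $s$. Then $\bar z=z'_\tau$ within $31L'$ of $s$, so $z_{\tau U}$ agrees with $\langle b\rangle$ within $19L'$ of $s$.

No write occurs in the steps $(\tau U,j]$, so the store remains blank there. After the clear, every point of $P$ is created by a load or an error, at distance at least $19L'$ from $s$. It is displaced by at most $2R=16L'$ before the next load. Hence no point of $P$ comes closer than $3L'$ to $s$, and nothing is dropped there. $\square$

**Lemma 4.4.** *There is an absolute constant $\kappa$ such that, for each $L\ge2$, some infinite program $g_1g_2\cdots$ at scale $L$ has the following property. Let $z$ be a random run starting at $\langle b\rangle$, and fix $(s,j)$. Suppose that*
$$\Pr\{\text{all points of }\Sigma\text{ are errors}\}\le\theta^{|\Sigma|}$$
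*for every set $\Sigma$ of pairwise far points in $[s-100QLj,\,s+100QLj]\times[1,j]$. Then $z_j$ differs from $\langle b\rangle$ at $s$ with probability at most $L^\kappa\theta$.*

**Proof:** Put $L_k=Q^kL$. Let $\sigma_k$ and $U_k$ be the substitution and its length at scale $L_k$, and put $T_k=U_0\cdots U_{k-1}\ge Q^k$.

Each substituted word begins with an idle. So, for fixed $k$, each word $\sigma_k\sigma_{k+1}\cdots\sigma_{k'}(\text{idle})$ is a prefix of the next as $k'$ increases. Their limits are programs $\mathbf g_k$ with $\mathbf g_k=\sigma_k(\mathbf g_{k+1})$. We take $\mathbf g_0$. Lemma 4.3 turns $z^0=z$ into runs $z^k$ of $\mathbf g_k$.

A box in Lemma 4.3 at scale $L_k$ has at most
$$\beta_k=3U_k(100L_{k+1}+1)\le L^{\kappa_2(k+1)}$$
points, where $\kappa_2$ is absolute. Put $M_0=1$ and $M_{k+1}=(\beta_kM_k)^2$.

We attach to each $(k,r,\tau)$ a list of at most $M_k$ *witnesses*, with two properties. First, each witness is a set of $2^k$ points, pairwise far at scale $L$, in the box
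$$[r-100(L_k-L),\,r+100(L_k-L)]\times[(\tau-4)T_k+4,\,\tau T_k]. \tag{6}$$
Second, if $(r,\tau)$ is an error of $z^k$, then some witness consists of errors of $z^0$.

For $k=0$, take the point itself. For $k+1$, choose two points that are far at scale $L_k$ in the box of Lemma 4.3(a), and unite one witness of each. The boxes (6) of these two points are far from each other at scale $L$. Both lie in the box (6) for $k+1$, because $Q\ge2$ and $U_k\ge3$. This completes the induction.

Put $j_k=\lfloor j/T_k\rfloor$. When $T_k>j$, the configuration $z^k_{j_k}$ is $\langle b\rangle$. Descend through the scales by Lemma 4.3(b). We find that $z_j$ agrees with $\langle b\rangle$ at $s$ unless, for some $k$ with $T_k\le j$, the run $z^k$ has an error in a specified box of at most $\beta_k$ points.

The witnesses of those points have steps at most $j$ and lie within $100L_{k+1}\le100QLj$ of $s$. Their number is at most
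$$\beta_kM_k=\prod_{i\le k}\beta_i^{2^{k-i}}\le L^{4\kappa_22^k}.$$
The probability in question is therefore at most $\sum_k(L^{4\kappa_2}\theta)^{2^k}$. This is at most $2L^{4\kappa_2}\theta$ whenever the latter is at most one. Take $\kappa=4\kappa_2+1$. $\square$

### B. Lemmas on Signalling by Motion

In this subsection $(A,B)$ is stabilizable and $A$ is not nilpotent. Fix an input $u^\circ$ with $\Pi Bu^\circ\ne0$, and write $\eta_i=\Pi x_i$. We extend $\eta_0$ to negative times as an orbit, and the other $\eta_i$ by zero. Exponents written $O(1)$ depend only on $p,A,B$.

The followers run one automaton for each orbit. Its bit records whether that orbit is the leader's. A *panel* is a family $(Z^\zeta)$ of members of $X_L$ indexed by the orbits. Instructions and $\nu_L$ act on each component. The panel $\langle\zeta\rangle$ has component $\langle1\rangle$ at $\zeta$ and $\langle0\rangle$ elsewhere.

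A *message* is a family, indexed by $e\in V$, of restrictions of members of $X_L$ to $(-L,0]$. By sparsity there are at most $(2(L+1)^7)^{|V|}=L^{O(1)}$ messages. The message of a panel $Z$ *at time $t$ relative to $\eta\in V$* has as entry $e$ the piece $Z^\zeta(t+\cdot)$, where $\zeta(t)=\eta+e$.

Each message $\mu$ will have a word $w_\mu\in\{0,1\}^{L-n}$. The *frame* of $\mu$ consists of the $L-n$ inputs $w_\mu(k)u^\circ$, $0\le k<L-n$, followed by $n$ steering inputs. If exactly one entry $e$ of $\mu$ has $c(0)=1$, the steering inputs are chosen so that the whole frame takes the $V$-component from $0$ to $A^Le$. Otherwise they are zero. In the first case, a frame played from $\eta$ at time $t$ ends on the orbit with $\zeta(t)=\eta+e$.

An input sequence is *admissible* if it is a concatenation of frames and zeros. A trajectory on an interval is admissible if it obeys (1) under a piece of such a sequence.

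**Lemma 4.5.** *For all large $L$, the words can be chosen as follows. If one admissible input has the frame of $\mu$ starting at $r$ and another does not, then their images under $\Pi B$ differ at no fewer than $L/10$ times in $[r,r+L-n)$.*

**Proof:** Choose all bits independently and uniformly. Compare a block of $\lfloor L/4\rfloor$ consecutive bits of a word with the zero block, or with a block from another word or another position. The differences modulo two are linearly independent forms in the bits, even if the blocks overlap. So they are independent fair bits.

By Hoeffding's inequality, the probability that fewer than $L/10$ of them are nonzero is exponentially small in $L$. There are only $L^{O(1)}$ comparisons, so some choice gives at least $L/10$ differences in all of them.

On $[r,r+L-n)$, the second input consists of at most $n$ steering inputs and at most three other pieces. Each piece is a run of zeros or part of a word. For $L\ge8n$, one piece has length at least $(L-2n)/3\ge L/4$, and it supplies the required differences. $\square$

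Next we define the panel $\rho(\eta)$ that is read from a sequence $\eta:\mathbb Z\to V$. Say that $\eta$ *shows* $\mu$ at $r$ if
$$\eta(t+1)-A\eta(t)=w_\mu(t-r)\,\Pi Bu^\circ\qquad(r\le t<r+L-n).$$
Given a site $s$, let $r=r'+L$ if $r'$ is the last time in $(s-L,s)$ at which a message is shown. If there is no such time, let $r=s$.

- If $\eta$ shows $\mu$ at $r$, give component $\zeta$ at site $s$ the symbol at $s-r$ of entry $\zeta(r)-\eta(r)$ of $\mu$.
- If it shows nothing at $r$, use at $s$ the symbols of $\langle\zeta\rangle$, where $\zeta(r)=\eta(r)$.

Finally apply $\nu_L$. The result $\rho(\eta)(s)$ depends only on $\eta$ on $[s-3L,s+4L]$. For an orbit $\zeta$ we have $\rho(\zeta)=\langle\zeta\rangle$.

Consider a follower $i$ that puts weight one on a single parent $i'$ and is assigned an instruction $g$. Its *target* is the panel
$$\Gamma(s)=\big(g\,\rho(\eta_{i'})\big)(s-8L). \tag{7}$$
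The follower keeps a queue of fewer than $L$ pending inputs, and applies the next one whenever the queue is nonempty. Times at which the queue is empty are *decision times*.

*Ideal rule.* At a decision time $t$, let $\mu$ be the message of $\Gamma$ at $t$ relative to $\eta_i(t)$. If entry $0$ of $\mu$ is a piece of $\langle1\rangle$ and all other entries are pieces of $\langle0\rangle$, apply the input zero. Otherwise start the frame of $\mu$.

By (7), the message $\mu$ is a function of $\eta_i(t)$ and of $\eta_{i'}$ on $[t-15L,t-L]$. This function does not depend on $t$. It is also unchanged when one orbit is subtracted from both arguments, since messages name orbits by differences. The follower can therefore evaluate it from relative data.

*Controller for $g$.* Store the queue and the last $16L$ measurements and inputs. At a decision time $t$, proceed as follows.

1. Compute the response $\tilde x$ on $[t-16L,t]$ to the stored inputs, from the initial state zero.
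2. Choose an admissible trajectory $\hat x$ on this interval that agrees with $y_i+\tilde x$ as often as possible, breaking ties by a fixed rule.
3. Apply the ideal rule with $\Pi\hat x$ in place of $\eta_{i'}$ and $\Pi\tilde x(t)$ in place of $\eta_i(t)$.

This controller has the form (3) and stores $O(L)$ field elements.

Call the noise *bad at $(i,t)$* if some difference $\Delta$ of two admissible trajectories on $[t-16L,t]$ is nonzero at $L/20$ or more times, and $v_i=\Delta$ holds on this interval at least as often as $v_i=0$.

An admissible trajectory on this interval is specified by an initial state and a bounded number of frames with their positions. So there are $L^{O(1)}$ choices of $\Delta$. Where $\Delta\ne0$, the variable $\mathbf 1\{v_i=0\}-\mathbf 1\{v_i=\Delta\}$ has mean at least $\gamma$, and elsewhere it vanishes. By Hoeffding's inequality, the noise is bad with probability at most
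$$\varepsilon_L=L^{O(1)}e^{-\gamma^2L/40}. \tag{8}$$
It is never bad if $v_i\equiv0$.

Call follower $i$ *sound at $t$* if $t\ge17L$, neither $i$ nor $i'$ has a fault in $[t-17L,t]$, and the noise is not bad at $(i,t)$.

**Lemma 4.6.** *Let the parent be the leader or use one of these controllers.*

*(a) At a decision time at which it is sound, follower $i$ obeys the ideal rule.*

*(b) If it is sound throughout $[s-4L,s+4L]$, then $\rho(\eta_i)(s)=\Gamma(s)$.*

*(c) If it is sound throughout $[t-4L,t]$ and $\Gamma=\langle\eta_0\rangle$ on $[t-5L,t]$, then $x_i(t)=x_0(t)$.*

**Proof:** (a) Whatever a queue contains at time $t-17L$ is used up in fewer than $L$ steps. So both agents have admissible trajectories on $[t-16L,t]$, and the stored measurements and inputs of $i$ are genuine.

The difference $\phi=x_i-\tilde x$ is an unforced trajectory. Thus $\bar x=x_{i'}-\phi$ is admissible, and $y_i+\tilde x=\bar x+v_i$. Since the noise is not bad, $\hat x$ and $\bar x$ differ at fewer than $L/20$ times. The images of their inputs under $\Pi B$ then differ at fewer than $L/10$ times.

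By Lemma 4.5, the two trajectories have the same frames starting in $[t-16L,t-L]$. Hence they have the same inputs on $[t-15L,t-L]$. On this interval $\Pi(\hat x-\bar x)$ is a piece of an orbit. It vanishes somewhere, so it vanishes throughout. The controller therefore uses the true arguments with the orbit $\Pi\phi$ subtracted from both.

(b) The trajectory of $i$ is admissible on $[s-12L,s+4L]$. By Lemma 4.5, it shows a message at a time in $(s-3L,s+3L)$ exactly when it starts the corresponding frame.

So for each site $s'$ within $2L$ of $s$, the time $r$ used to read $s'$ is a decision time in $[s',s'+L)$. By (a), either a frame describing $\Gamma$ on $(r-L,r]$ starts at $r$, or $\Gamma$ agrees on that interval with $\langle\zeta\rangle$, where $\zeta(r)=\eta_i(r)$. In both cases the symbols read at $s'$ are those of $\Gamma$. The final application of $\nu_L$ leaves the symbols at $s$ unchanged.

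(c) There is a decision time $r\in[t-4L,t-3L)$. Either $\eta_i(r)=\eta_0(r)$, or a frame brings the follower onto $\eta_0$ at time $r+L$. From then until $t$, the input is zero. Hence $\eta_i(t)=\eta_0(t)$. At least $n$ zero inputs have been applied, so the components of $x_i(t)$ and $x_0(t)$ in $\ker A^n$ both vanish. $\square$

### C. Theorems

We can now prove the main result.

**Theorem 4.7.** *Suppose that $A$ is not nilpotent. Resilient consensus is achievable on a nonempty family of graphs, each with at least one follower, if and only if (i) $(A,B)$ is stabilizable and (ii) in each graph every follower is reachable from the leader.*

*More precisely, assume (i), and let $\gamma>0$ and $0<\delta\le1/2$. There are fifteen controllers (3), a sequence $g_1,g_2,\dots$ of their labels, and a constant $C$, all depending only on $p,A,B,\gamma,\delta$, with the following property. In any graph satisfying (ii), put weight one on the edges of a shortest-path tree from the leader and zero elsewhere. Give each follower of depth $j$ the controller $g_j$. Then, for every $\varepsilon\ge0$, all initial states and all disturbances of class $(\gamma,\varepsilon)$,*
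$$\Pr\{x_i(t)\ne x_0(t)\}\le\delta+C\varepsilon\qquad\text{for all }i\text{ and all }t\ge C\ell_i . \tag{9}$$
*For fixed $p,A,B,\gamma$, each controller stores $O(\log(1/\delta))$ field elements. If the measurement noise vanishes, the term $\delta$ in (9) can be omitted.*

**Proof:** *Necessity.* Take no noise and no faults. The system is then deterministic, and Definition 3.1 forces $x_i(t)=x_0(t)$ for all large $t$.

Modulo the controllable subspace, $x_i-x_0$ evolves autonomously from an arbitrary initial value. This gives (i). The trajectory of an unreachable follower does not depend on $x_0(0)$, while two distinct orbits never meet. This gives (ii).

*Sufficiency.* Take $L$ large, the program $g_1g_2\cdots$ of Lemma 4.4, and the controllers of Subsection B. Fix a follower of depth $\ell$, and number the agents on its path from the leader as $0,1,\dots,\ell$. For each orbit $\zeta$, put
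$$z^\zeta_j(s)=\rho(\eta_j)^\zeta(s+8Lj),\qquad0\le j\le\ell .$$
This is the beginning of a run. It starts at $\langle1\rangle$ if $\zeta=\eta_0$, and at $\langle0\rangle$ otherwise.

By (7) and Lemma 4.6(b), an error at $(s,j)$ implies that follower $j$ is unsound at some time within $4L$ of $s+8Lj$. For $s\ge21L$, the latter event has probability at most
$$\theta=60L\varepsilon+9L\varepsilon_L .$$
It depends only on the noise and fault indicators of agents $j-1$ and $j$ at times within $21L$ of $s+8Lj$. In particular, it does not depend on the values chosen by the adversary.

Consider two far points. If their steps differ by at least four, the corresponding events involve different agents. Otherwise their sites differ by more than $200L$, so the corresponding times differ by more than $176L$. The events attached to pairwise far points thus involve disjoint sets of variables and are independent. The hypothesis of Lemma 4.4 therefore holds in any strip whose sites are all at least $21L$.

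Let $t\ge200QL\ell$. The target of follower $\ell$ equals $\langle\eta_0\rangle$ on $[t-5L,t]$ provided that each $z^\zeta_{\ell-1}$ agrees with $z_0^\zeta$ on
$$[t-8L\ell-8L,\ t-8L\ell+3L].$$
This interval has at most $12L$ sites, and Lemma 4.4 applies at each of them. Lemma 4.6(c) and (8) now give
$$\Pr\{x_\ell(t)\ne x_0(t)\}\le\big(1+12|V|L^{\kappa+1}\big)\theta\le L^{\kappa'}\big(\varepsilon+e^{-\gamma^2L/40}\big),$$
where $\kappa'$ depends only on $p,A,B$.

Choose $L=O(\log(1/\delta))$ with $L^{\kappa'}e^{-\gamma^2L/40}\le\delta$, and put $C=\max(L^{\kappa'},200QL)$. This proves (9). Without measurement noise, $\varepsilon_L$ can be replaced by zero. Definition 3.1 follows by using $\delta/2$ in place of $\delta$ and taking $\varepsilon=\delta/(2C)$. $\square$

**Remark 4.8.** With neither noise nor faults, the same controllers give exact consensus from time $C\ell_i$ on. The orders of $\varepsilon$ and $\ell_i$ in (9) cannot be improved. A fault at time $t-1$ can put a follower in a wrong state, and information from the leader crosses at most one edge per step.

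The next theorem shows that nonlinearity is unavoidable.

**Theorem 4.9.** *Take any graph and weights. Let each $u_i(t)$ be an $\mathbb F_p$-linear function of $y_i(0),\dots,y_i(t)$, with coefficients that may depend on $i$ and $t$. Suppose that there are no faults and that, independently, each $v_i(t)$ is uniform on $\mathbb F_p^n$ with probability $q>0$ and zero otherwise. Let the followers start at zero, and let $x_0(0)$ be uniform on $V$ and independent of the noise. Then every reachable follower satisfies, for all $t$,*
$$\Pr\{x_i(t)=x_0(t)\}\le\frac1{|V|}+(1-q)^{\ell_i}.$$

**Proof:** By linearity,
$$x_i(t)=\Phi x_0(0)+\sum_{j,s}\Phi_{j,s}v_j(s)$$
for suitable matrices. Let $\omega$ be a primitive complex $p$-th root of unity. The probability in question is the average, over all row vectors $\lambda$, of $\mathbb E\,\omega^{\lambda(x_i(t)-x_0(t))}$.

This expectation is zero unless $\lambda\Phi=\lambda A^t$ on $V$. In that case it equals $(1-q)^{k(\lambda)}$, where $k(\lambda)$ counts the pairs $(j,s)$ with $\lambda\Phi_{j,s}\ne0$. A fraction $1/|V|$ of the row vectors vanish on $V$. It suffices to prove $k(\lambda)\ge\ell_i$ for the remaining ones with nonzero expectation.

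For such a $\lambda$, choose $x_0(0)\in V$ with $\lambda\Phi x_0(0)\ne0$, and fix $1\le r\le\ell_i$. Choose the noise at the followers of depth $r$, successively in time, so that all their measurements are zero. Put no noise elsewhere.

A follower of depth greater than $r$ has only neighbors of depth at least $r$. By induction on time, all followers of depth at least $r$ stay at zero. In particular $x_i(t)=0$, so $\lambda\Phi_{j,s}\ne0$ for some $j$ of depth $r$. This holds for each of the $\ell_i$ values of $r$. $\square$

If $A$ is not nilpotent, then $|V|\ge2$. So linear controllers cannot achieve resilient consensus on any family of unbounded depth, even with unbounded memory and time-varying gains.

**Remark 4.10.** Theorem 4.7 is an existence result. Its constant $C$ is far too large for practical use, and the tolerated fault rate is correspondingly small. The weights are chosen by the designer, and each follower is configured once with a four-bit label determined by its depth.

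### D. Example

Take $p=2$, $n=m=1$ and $A=B=1$, so that the leader holds one bit. Let the followers form a directed path, and let each measurement be flipped with probability $0.01$.

The protocol of [3] becomes $x_i(t+1)=x_{i-1}(t)+v_i(t)$. For $t\ge\ell$, follower $\ell$ is wrong with probability $(1-0.98^\ell)/2$, which exceeds $0.49$ at $\ell=200$. By Theorem 4.9 with $q=0.02$, no linear design makes this follower agree with a uniformly random leader with probability $0.52$.

Theorem 4.7 with $\delta=0.005$ gives agreement with probability at least $0.99$ at every depth $\ell$ and every time $t\ge C\ell$, even with faults of probability $0.005/C$. With larger memory and a larger $C$, the same holds when measurements are flipped with probability $0.49$.

## V. Conclusions

For fixed graphs, a fault-free leader and independent disturbances, stabilizability and reachability suffice for leader-following consensus over a finite field with accuracy and memory independent of the network size. The measurements may be nearly pure noise, and the controllers themselves may fail at a small constant rate. Linear protocols cannot provide this resilience.

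Three questions are not settled here: whether practical constants are possible, whether switching graphs can be handled, and whether a single controller can serve all depths. The homogeneous automaton of [12] suggests a positive answer to the last.
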